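# Finite-Sample Analysis of Amplified TD: On-Policy Bootstrapping without Convexity or Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

LSTD and Lasso-TD owe their guarantees to a convex regression step. We show that convexity can be dropped if the temporal differences are amplified by a factor of order $1/(1-\gamma)$ before they are fitted, and the fits are averaged. The setting is $\gamma$-discounted policy evaluation or optimal stopping, with $n$ on-policy transitions that form one trajectory or are independent and stationary.

On a trajectory, the method has a unique fixed point for every lower semicontinuous penalty, and for the $\ell_1$ penalty this point is Lasso-TD. For bounded function classes and bounded noise, $O(\varepsilon^{-2}(1-\gamma)^{-3}\log n)$ calls to an exact penalized least-squares solver give an oracle inequality without Bellman completeness. Its approximation factor, in squared error, is $(1+\varepsilon)/(1-\gamma^2)$, and its estimation term is of order $\text{complexity}/(\varepsilon(1-\gamma)^2n)$. For independent transitions, no estimator has a factor below $1/(1-\gamma^2)$, and for fixed $\varepsilon$ the estimation term has the optimal order when rewards may be noisy. With a best-subset solver, we obtain a sparsity oracle inequality with no compatibility condition.

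## 1. Introduction

Least-squares temporal difference learning (LSTD; Bradtke & Barto, 1996) estimates a value function $V$ by the fixed point of $\Pi\mathcal T$, where $\mathcal T$ is the Bellman operator and $\Pi$ is a regression step. On-policy, $\mathcal T$ is a contraction and a linear projection is non-expansive. The fixed point is therefore unique, and it is accurate as soon as $V$ itself is close to the function space (Tsitsiklis & Van Roy, 1997; 1999).

When the right features are unknown, the regression step must also select them. Kolter & Ng (2009) used an $\ell_1$ penalty for this purpose. Ghavamzadeh, Lazaric, Munos & Hoffman (2011) analyzed the resulting method, Lasso-TD, and asked which properties of regression survive in the fixed-point setting. They showed that every convex penalty gives a non-expansive step, and they proved a sparsity oracle inequality under a compatibility condition on the features.

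Many regression methods that adapt their features are not convex. Examples are best-subset selection, which needs no compatibility condition, regression trees, and neural networks. For such methods the fixed-point approach fails even with infinite data. Take two equally weighted absorbing states, the features $(1,0)$ and $(1,1)$, and $V=(1,0)$. Let $\Pi$ select the best single feature. For $\gamma\ge0.6$, the backup $(1-\gamma/2,\gamma/2)$ of $(1/2,1/2)$ is projected onto $(1/2,1/2)$ again. Thus $\Pi\mathcal T$ has a wrong fixed point although $V$ is 1-sparse. On-policy TD with a nonlinear parametrization can even diverge (Tsitsiklis & Van Roy, 1997).

Earlier work avoids this difficulty in several ways. The analysis of fitted value iteration assumes *Bellman completeness*: the class must approximate the backup of each of its members (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Boosted fitted Q-iteration (Tosatto et al., 2017) similarly pays for the approximation of successive Bellman residuals. Completeness is not needed for averagers (Gordon, 1995) or for convex classes (Bertsekas, 2011; van der Laan & Kallus, 2026). Other results concern stationary points (Maei et al., 2009), nearly linear networks (Cai et al., 2019), or a particular nonconvex penalty (Suzuki & Slavakis, 2026). Tournaments (Xie & Jiang, 2021; Liu et al., 2025) treat general classes, even off-policy under coverage conditions, but they compare all pairs of candidates.

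In this paper we show that, on-policy, ordinary least-squares calls suffice for arbitrary classes. Our method, *Amplified TD*, multiplies the residual by a constant larger than $1/(1-\gamma)$, fits the result, and moves a small step towards the fit. We first prove that the corresponding fixed point exists and is unique. We then show that a learner which nearly matches one good approximation of $V$ on each regression problem yields geometric convergence, up to that approximation error (Theorem 1). For bounded classes and noise, penalized least squares on a single data set gives a fast-rate oracle inequality whose approximation factor is within $1+\varepsilon$ of the one for linear spaces (Theorem 2). Lower bounds for independent transitions follow (Theorem 3). To our knowledge, this is the first fast-rate guarantee for TD that covers arbitrary nonconvex classes, uses only regression calls, and needs no completeness.

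The tools come from regression. Our inner loop is a relaxed greedy algorithm (Jones, 1992), close to the greedy model averaging of Dai, Rigollet & Zhang (2012), and its potential is their $Q$-aggregation criterion (see also Audibert, 2007; Lecué & Rigollet, 2014). Its limit is the proximal map of the proximal hull of the penalty (Rockafellar & Wets, 1998). The noise is handled by an offset argument (Liang et al., 2015). What is new is the observation that these tools reduce the expansion of a nonconvex regression step to $1+O(\nu)$ for any small $\nu$, which the contraction of $\mathcal T$ can absorb.

## 2. Preliminaries

Consider a Markov chain on a Borel subset $\mathcal X$ of a Euclidean space, with kernel $P$, bounded mean reward $r$, and discount factor $\gamma\in(0,1)$. Let $\psi(x,v)$ be 1-Lipschitz in $v$, with $\psi(\cdot,0)$ bounded. The function $V$ is the unique bounded fixed point of

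$$(\mathcal Th)(x)=r(x)+\gamma\int\psi\big(x',h(x')\big)\,P(dx'|x).$$

The choice $\psi(x,v)=v$ is policy evaluation. The choice $\psi(x,v)=\max\{G(x),v\}$ is optimal stopping with payoff $G$, and then $V$ is the continuation value. If $\mu$ is stationary for $P$, Jensen's inequality shows that $\mathcal T$ is a $\gamma$-contraction in the norm $\|\cdot\|_\mu$ of $L^2(\mu)$.

We observe $n\ge2$ transitions $(X_t,R_t,X_t')$. Given $X_t$ and the past, $R_t$ has mean $r(X_t)$ and $X_t'\sim P(\cdot|X_t)$. We write $\langle f,h\rangle_n=\frac1n\sum_tf(X_t)h(X_t)$, with norm $\|\cdot\|_n$, and use the subscript $n'$ for the same quantities at the states $X_t'$. The empirical Bellman operator is

$$(\widehat{\mathcal T}h)_t=R_t+\gamma\,\psi\big(X_t',h(X_t')\big).$$

We consider two sampling models.

- **Markov design.** The data form one trajectory, so $X_t'=X_{t+1}$. No stationarity or mixing is assumed. Following Lazaric et al. (2010), we redefine the last entry as $(\widehat{\mathcal T}h)_n=R_n$. Then $\widehat{\mathcal T}$ is a $\gamma$-contraction of $(\mathbb R^n,\|\cdot\|_n)$ on every trajectory.
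- **Independent design.** The transitions are independent, and $X_t\sim\mu$ for a stationary $\mu$.

The noise is $\xi_t=(\widehat{\mathcal T}V)_t-V(X_t)$. It has mean zero given $X_t$ and the past, except for $\xi_n$ in the Markov design.

Let $\mathcal F$ be any nonempty class of measurable functions and $p:\mathcal F\to[0,\infty)$ any penalty. For $y\in\mathbb R^n$, a *regression call* returns an element of

$$\Pi_\lambda y=\arg\min_{f\in\mathcal F}\ \|y-f\|_n^2+\lambda p(f),$$

which we assume to be nonempty. A *mixture* $w$ is a finitely supported distribution on $\mathcal F$. It has mean $f_w=\mathbb E_wf$, variance $\mathrm{Var}(w)=\mathbb E_w\|f-f_w\|_n^2$, and penalty $p(w)=\mathbb E_wp(f)$.

## 3. Amplified TD

Fix $\nu\in(0,1)$. We replace the equation $z\in\Pi_1y$ by

$$z\in\operatorname{conv}\,\Pi_{1/\nu}\Big(z+\frac{y-z}{\nu}\Big).\tag{1}$$

In words, $z$ must be an average of best fits to a target in which the residual has been amplified by $1/\nu$.

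Whenever we discuss exact solutions of Eq. 1, we identify functions with their vectors of values at $X_1,\dots,X_n$. A vector receives the smallest penalty of a function that produces it, or $+\infty$ if there is none. We assume that this extension of $p$ is lower semicontinuous.

**Lemma 1.** *For each $y\in\mathbb R^n$, Eq. 1 has exactly one solution $z=\widetilde\Pi y$. For all $x,y\in\mathbb R^n$,*

$$(1-\nu)\,\|\widetilde\Pi x-\widetilde\Pi y\|_n^2\le\langle\widetilde\Pi x-\widetilde\Pi y,\;x-y\rangle_n .$$

*If the extended penalty is convex, then $\widetilde\Pi=\Pi_1$.*

*Proof.* Let $\varphi(u)=\max_f\{\langle u,f\rangle_n-\frac12\|f\|_n^2-\frac1{2\nu}p(f)\}$. The set of maximizers is $\Pi_{1/\nu}u$. The objective is upper semicontinuous in $f$, and for bounded $u$ the maximum may be restricted to a compact set. Hence $\varphi$ is finite and convex, and the rule for the subdifferential of a maximum gives $\partial\varphi(u)=\operatorname{conv}\Pi_{1/\nu}u$ (Hiriart-Urruty & Lemaréchal, 2001, Section D.4.4).

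Eq. 1 therefore says that $z\in\partial\varphi(u)$ and $\nu u+(1-\nu)z=y$ for some $u$. This is the optimality condition of the strongly convex function $\frac\nu2\|u\|_n^2+(1-\nu)\varphi(u)-\langle y,u\rangle_n$. So $u$, and with it $z$, exists and is unique.

For two solutions $(y,u,z)$ and $(y',u',z')$, monotonicity of $\partial\varphi$ gives

$$0\le\nu\langle z-z',u-u'\rangle_n=\langle z-z',y-y'\rangle_n-(1-\nu)\|z-z'\|_n^2 .$$

If $p$ is convex, Eq. 1 and $z=\Pi_1y$ are both equivalent to $2(y-z)\in\partial p(z)$. ∎

Thus $\widetilde\Pi$ is $1/(1-\nu)$-Lipschitz. In the Markov design, for any $\nu<1-\gamma$, the map $\widetilde\Pi\widehat{\mathcal T}$ is a contraction and has a **unique fixed point** $\tilde v$. For linear functions with an $\ell_1$ penalty, $\tilde v$ is the Lasso-TD solution.

The condition $\nu<1-\gamma$ cannot be relaxed for general contractions. If $\mathcal F=\{-1,1\}\subset\mathbb R$, $p=0$, $\mathcal Tz=\gamma z$ and $\nu\ge1-\gamma$, then both $1$ and $-1$ are fixed points of $\widetilde\Pi\mathcal T$.

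We now give an algorithm that applies in both designs. Fix a step size $\eta\in(0,\nu/2]$ and an integer $K\ge1/(\eta\nu)$.

> **Fit$(y)$.** Take $z_0\in\Pi_1y$. For $k=0,\dots,K-1$, set
> $$u_k=z_k+\frac{y-z_k}{\nu},\qquad f_k\in\Pi_{1/\nu}u_k,\qquad z_{k+1}=(1-\eta)z_k+\eta f_k .$$
> Return the function $\bar z=\frac1K\sum_{k<K}z_k$.
>
> **Amplified TD.** Start from any $V_0\in\mathcal F$ and set $V_{j+1}=\mathrm{Fit}(\widehat{\mathcal T}V_j)$ for $j=0,\dots,J-1$.

Let $w_0=\delta_{z_0}$ and $w_{k+1}=(1-\eta)w_k+\eta\delta_{f_k}$, so that $z_k$ is the mean of $w_k$. The output $\bar z$ is the mean of $\bar w=\frac1K\sum_{k<K}w_k$. For a mixture $w$ with mean $z$ and for $g\in\mathcal F$, define

$$\Psi(w)=\|y-z\|_n^2+(\nu-\eta)\mathrm{Var}(w)+p(w),$$

$$D(w,g)=2\langle z-y,z-g\rangle_n-\nu\|z-g\|_n^2+(\nu-\eta)\mathrm{Var}(w)+p(w)-p(g).$$

A regression call is *$\Delta$-accurate against $g$* if the objective value of its output exceeds that of $g$ by at most $\Delta\ge0$. An exact call is 0-accurate against every $g\in\mathcal F$.

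**Lemma 2.** *If all calls of* Fit$(y)$ *are $\Delta$-accurate against $g$, then*

$$\frac1K\sum_{k<K}D(w_k,g)\le\frac{\Psi(w_0)-\Psi(w_K)}{\eta K}+\nu\Delta .\tag{2}$$

*Proof.* Let $\Lambda_z(f)=2\langle z-y,f-z\rangle_n+\nu\|f-z\|_n^2+p(f)$. Completing the square gives

$$\Lambda_{z_k}(f)=\nu\|u_k-f\|_n^2+p(f)-\|y-z_k\|_n^2/\nu,$$

so $\Lambda_{z_k}(f_k)\le\Lambda_{z_k}(g)+\nu\Delta$. The update satisfies

$$\|y-z_{k+1}\|_n^2=\|y-z_k\|_n^2+2\eta\langle z_k-y,f_k-z_k\rangle_n+\eta^2\|f_k-z_k\|_n^2,$$

$$\mathrm{Var}(w_{k+1})=(1-\eta)\mathrm{Var}(w_k)+\eta(1-\eta)\|f_k-z_k\|_n^2 .$$

Since $\eta+(\nu-\eta)(1-\eta)\le\nu$, we obtain

$$\Psi(w_{k+1})-\Psi(w_k)\le\eta\big[\Lambda_{z_k}(f_k)-(\nu-\eta)\mathrm{Var}(w_k)-p(w_k)\big]\le\eta\big[\nu\Delta-D(w_k,g)\big].$$

Summing over $k$ proves the claim. ∎

Lemma 2 also links the algorithm to Eq. 1. The point $z^*=\widetilde\Pi y$ is the mean of a mixture $w^*$ of minimizers of $\Lambda_{z^*}$. Averaging $\Lambda_{z^*}(f)\le\Lambda_{z^*}(g)$ over $f\sim w^*$ gives

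$$D(w^*,g)+\eta\mathrm{Var}(w^*)\le0\qquad\text{for all }g\in\mathcal F.\tag{3}$$

Average Eq. 2 over $g\sim w^*$, average Eq. 3 over $g\sim\bar w$, and add. With exact calls this yields

$$2(1-\nu)\|\bar z-\widetilde\Pi y\|_n^2\le\eta\sup_{f\in\mathcal F}\|f\|_n^2+\frac{\Psi(w_0)}{\eta K}.$$

So for bounded $\mathcal F$, Fit converges to $\widetilde\Pi$ as $\eta\to0$ and $\eta K\to\infty$. The bounds below do not need this limit.

## 4. Performance Bounds

Section 4.1 shows how regression errors propagate through Amplified TD. Section 4.2 gives the finite-sample oracle inequality, Section 4.3 applies it to sparse value functions, and Section 4.4 gives lower bounds. Throughout, we fix $\varepsilon\in(0,1]$ and set

$$\nu=\frac{\varepsilon(1-\gamma^2)}{40},\qquad\eta=\frac\nu2,\qquad K=\Big\lceil\frac2{\nu^2}\Big\rceil .$$

### 4.1. Error Propagation

The first theorem treats the regression method as a black box.

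**Theorem 1.** *Let $\mathcal T$ be any $\gamma$-contraction of a real Hilbert space, with fixed point $V$, and let $g$ be any element of the space. Run Amplified TD in this space, from any $V_0$, with $\mathcal T$ in place of $\widehat{\mathcal T}$. Replace each regression call by any procedure that, given a target $u$, returns some $f$ with*

$$\|u-f\|^2\le\|u-g\|^2+\Delta .\tag{4}$$

*Then*

$$\|V_J-V\|^2\le\frac{1+\varepsilon}{1-\gamma^2}\|g-V\|^2+\frac{\varepsilon\Delta}{10}+e^{-(1-\gamma^2)J/2}\|V_0-V\|^2 .$$

**Remark 1. (Reduction to regression)** Take the space $L^2(\mu)$. For a fresh transition $(X,R,X')$, the label

$$z_k(X)+\big(R+\gamma\psi(X',V_j(X'))-z_k(X)\big)/\nu$$

has conditional mean $u_k(X)$. Eq. 4 then says that the excess squared loss of the learner over $g$ is at most $\Delta$. Any agnostic learner for a class $\mathcal F$, whether or not its output lies in $\mathcal F$, thus gives a method for estimating value functions close to $\mathcal F$. The labels are of size $1/\nu$, and this must be taken into account when bounding $\Delta$.

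**Remark 2. (Amplified TD vs. fitted value iteration)** Suppose $V\in\mathcal F$. For the plain iteration $V_{j+1}\in\Pi\mathcal TV_j$, the triangle inequality only gives $\|V_{j+1}-V\|\le2\gamma\|V_j-V\|$, and the example of Section 1 shows that convergence can fail. The usual analysis therefore pays for the distance from each $\mathcal TV_j$ to $\mathcal F$. In Theorem 1 the targets may be arbitrarily far from $\mathcal F$. Only the approximation of $V$ matters.

The proof rests on a lemma about one call of Fit. It allows for noise and a penalty, which are needed in Section 4.2. Like Lemma 2, it uses only inner-product identities, so we omit the subscript on norms. Define

$$\ell(f)=\frac\nu4\|f-V\|^2+\frac{p(f)}2,\qquad\ell(w)=\mathbb E_w\ell(f),\qquad U(w)=\|f_w-V\|^2+\ell(w).$$

**Lemma 3.** *Let $\nu\le1/40$. Let $y=V+b+\xi$, where $b$ is arbitrary and*

$$2|\langle\xi,f-V\rangle|\le\ell(f)\qquad\text{for all }f\in\mathcal F.\tag{5}$$

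*If all calls of* Fit$(y)$ *are $\Delta$-accurate against $g\in\mathcal F$, then*

$$U(\bar w)\le(1+8\nu)\big(\|b\|^2+\|g-V\|^2\big)+2p(g)+3\nu\Delta .\tag{6}$$

*The mixture $w^*$ of Eq. 3 satisfies the same bound with $\Delta=0$.*

*Proof of Lemma 3.* Put $a=g-V$. For a mixture $w$, put $e=f_w-V$. Averaging Eq. 5 gives

$$2|\langle\xi,e\rangle|\le\ell(w)=\tfrac\nu4\big(\|e\|^2+\mathrm{Var}(w)\big)+\tfrac12p(w).$$

**Step 1: the left side of Eq. 2.** We use three inequalities:

$$2\langle e-b,e-a\rangle=\|e\|^2-\|a\|^2-\|b\|^2+\|e-a-b\|^2\ge\|e\|^2-\|a\|^2-\|b\|^2,$$

$$\|e-a\|^2\le2\|e\|^2+2\|a\|^2,\qquad(\nu-\eta)\mathrm{Var}(w)+p(w)\ge2\ell(w)-\tfrac\nu2\|e\|^2 .$$

The noise contributes $-2\langle\xi,e-a\rangle\ge-\ell(w)-\ell(g)$ to $D(w,g)$. Therefore

$$D(w,g)\ge\big(1-\tfrac52\nu\big)U(w)-\|b\|^2-\big(1+\tfrac94\nu\big)\|a\|^2-\tfrac32p(g).\tag{7}$$

**Step 2: the right side of Eq. 2.** The first call gives $\Psi(w_0)\le\Psi(\delta_g)+\Delta$. For any mixture $w$,

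$$\begin{aligned}\Psi(\delta_g)-\Psi(w)&=\|b-a\|^2-\|b-e\|^2+2\langle\xi,e-a\rangle-(\nu-\eta)\mathrm{Var}(w)-p(w)+p(g)\\&\le\|b-a\|^2-\|b-e\|^2+\tfrac\nu4\|e\|^2+\tfrac\nu4\|a\|^2+\tfrac32p(g)\\&\le\tfrac52\big(\|a\|^2+\|b\|^2\big)+\tfrac32p(g).\end{aligned}$$

The last line uses $\|e\|^2\le2\|b-e\|^2+2\|b\|^2$ and $\|b-a\|^2\le2\|a\|^2+2\|b\|^2$.

**Step 3: conclusion.** Insert both bounds in Eq. 2. Since $1/(\eta K)\le\nu$ and $U$ is convex in $w$,

$$\big(1-\tfrac52\nu\big)U(\bar w)\le\big(1+\tfrac{19}4\nu\big)\big(\|a\|^2+\|b\|^2\big)+\tfrac32(1+\nu)p(g)+2\nu\Delta .$$

Dividing by $1-\frac52\nu$ and using $\nu\le1/40$ gives Eq. 6. For $w^*$, combine Eq. 7 with $D(w^*,g)\le0$. ∎

*Proof of Theorem 1.* Let $q=(1+8\nu)\gamma^2$. Then $1-q\ge(1-\varepsilon/5)(1-\gamma^2)$, and so

$$q\le e^{-(1-\gamma^2)/2},\qquad\frac1{1-q}\le\frac{5/4}{1-\gamma^2},\qquad\frac{1+8\nu}{1-q}\le\frac{1+\varepsilon/2}{1-\gamma^2}.\tag{8}$$

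Apply Lemma 3 with $\mathcal F$ the whole space, $p=0$, $\xi=0$ and $b=\mathcal TV_j-V$. It gives

$$\|V_{j+1}-V\|^2\le q\|V_j-V\|^2+(1+8\nu)\|g-V\|^2+3\nu\Delta .$$

The claim follows by iterating and using Eq. 8. ∎

### 4.2. Oracle Inequality

We now let every call be an exact penalized least-squares fit on the same $n$ transitions. We assume that, for a known $B$,

$$\|f-V\|_\infty\le B\quad\text{for all }f\in\mathcal F,\qquad|\xi_t|\le B\quad\text{for all }t.\tag{9}$$

With deterministic rewards, $B=2V_{\max}$ works whenever $V$, the functions in $\mathcal F$, and the stopping payoff (if any) are bounded by $V_{\max}$.

**Definition 1 (Complexity).** A function $c:\mathcal F\to[0,\infty)$ is a *complexity* if there is a countable $\mathcal F_0\subseteq\mathcal F$ with two properties. First, $\sum_{f\in\mathcal F_0}e^{-c(f)}\le1$. Second, each $f\in\mathcal F$ has some $f_0\in\mathcal F_0$ with $\|f-f_0\|_\infty\le B/n$ and $c(f_0)\le c(f)$.

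For a finite class one may take $c=\log|\mathcal F|$. For a totally bounded class one may take the logarithm of its covering number at scale $B/n$.

**Theorem 2.** *Assume Eq. 9. Let $c$ be a complexity, let $\delta\in(0,1)$, and put $\bar c=c+\log(8/\delta)$. Run Amplified TD with exact regression calls and*

$$p(f)=\frac{60B^2\,\bar c(f)}{\nu n},\qquad J\ge\frac{2\log n}{1-\gamma^2}.$$

*Then, with probability at least $1-\delta$,*

$$\|V_J-V\|^2\le\inf_{g\in\mathcal F}\left\{\frac{1+\varepsilon}{1-\gamma^2}\|g-V\|^2+\frac{7200\,B^2\,\bar c(g)}{\varepsilon(1-\gamma^2)^2\,n}\right\}.\tag{10}$$

*The norm is $\|\cdot\|_n$ in the Markov design and $\|\cdot\|_\mu$ in the independent design. In the Markov design, the fixed point $\tilde v$ of Section 3 satisfies the same bound.*

**Remark 1. (Cost)** With the smallest admissible $J$, the algorithm makes $O(\varepsilon^{-2}(1-\gamma)^{-3}\log n)$ calls, whatever the size of $\mathcal F$. It does not depend on $\delta$, because adding a constant to $p$ changes no minimizer.

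**Remark 2. (Amplified TD vs. convex relaxation)** One could restore non-expansiveness by projecting onto the convex hull of $\mathcal F$. But for $M\ge\sqrt n$ functions, the minimax squared error over the hull is of order $\sqrt{\log(1+M/\sqrt n)/n}$, already in regression (Tsybakov, 2003). Eq. 10 keeps the rate $\log M/n$. The variance term in $\Psi$ is responsible: it pays for the noise that a mixture can fit.

**Remark 3. (Amplified TD vs. Monte Carlo)** For policy evaluation on one trajectory, one may instead regress on observed returns and avoid bootstrapping. Unbiased labels of this kind are not available for independent transitions or for optimal stopping. Theorem 2 covers all of these cases.

**Remark 4. (Trees)** Consider functions with values in $[-B/2,B/2]$ that are constant on the leaves of a dyadic partition of $[0,1]^m$, with at most $\log_2n$ splits per coordinate along each branch. If $k$ is the number of leaves, $k\log(8mn)$ is a complexity. For fixed $m$, dynamic programming solves each call exactly in time polynomial in $n$ (Donoho, 1997). If $|V|\le B/2$, Eq. 10 is thus attained in polynomial time by a method that regrows the tree at each call. The convergence guarantee of Ernst et al. (2005) for tree-based fitted iteration requires the tree structure to stay fixed.

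To prove Theorem 2, we need one event that controls every mixture the algorithm may produce.

**Lemma 4.** *Under the assumptions of Theorem 2, Eq. 5 holds in $\|\cdot\|_n$ with probability at least $1-\delta/4$. In the independent design, with probability at least $1-\delta/4$, all mixtures $w$ and all $g\in\mathcal F$ satisfy*

$$\max\big\{\|f_w-V\|_\mu^2,\ \|f_w-V\|_{n'}^2\big\}\le U(w),\qquad\|g-V\|_n^2\le\big(1+\tfrac\nu{10}\big)\|g-V\|_\mu^2+\tfrac15p(g),\tag{11}$$

*where $U$ is defined with $\|\cdot\|_n$.*

*Proof of Lemma 4.* Write $h=f-V$ and $h'=f'-V$. Note that $\bar c\ge1$ and $1/\nu\ge40$. Replacing $f$ and $f'$ by their representatives in $\mathcal F_0$ changes each of $\|h\|^2$, $\langle h,h'\rangle$ and $2\langle\xi,h\rangle_n$ by at most $2B^2/n$, in any of our norms.

**Step 1: the noise.** Fix $f\in\mathcal F_0$, and omit $t=n$ in the Markov design. By Hoeffding's lemma, the process

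$$\exp\Big(\theta\sum_t\xi_th(X_t)-\frac{\theta^2B^2}2\sum_th(X_t)^2\Big)$$

is a supermartingale. Take $\theta=\pm\nu/(4B^2)$ and apply Markov's inequality. With probability at least $1-2e^{-\bar c(f)}$,

$$\frac2n\Big|\sum_t\xi_th(X_t)\Big|\le\frac\nu4\|h\|_n^2+\frac{8B^2\bar c(f)}{\nu n}.$$

A union bound over $\mathcal F_0$ costs $\delta/4$. Restoring the term $t=n$ and passing to $\mathcal F$ adds at most $5B^2/n$. The total is at most $\ell(f)$.

**Step 2: the norms.** In the independent design, both $(X_t)$ and $(X_t')$ are i.i.d. with law $\mu$. For $f,f'\in\mathcal F_0$, let $S=\|h\|_\mu^2+\|h'\|_\mu^2$ and $x=\bar c(f)+\bar c(f')$. The product $hh'$ is bounded by $B^2$ and has variance at most $B^2S/2$. By Bernstein's inequality, with probability at least $1-4e^{-x}$, both of its empirical means are within

$$\sqrt{\frac{B^2Sx}n}+\frac{4B^2x}{3n}\le\frac\nu{20}S+\Big(\frac5\nu+\frac43\Big)\frac{B^2x}n$$

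of $\langle h,h'\rangle_\mu$. A union bound over pairs costs less than $\delta/4$, and passing to $\mathcal F$ adds at most $6B^2/n$. So for all $f,f'\in\mathcal F$, both empirical means are within $\omega(f)+\omega(f')$ of $\langle h,h'\rangle_\mu$, where

$$\omega(f)=\frac\nu{20}\|h\|_\mu^2+\frac{p(f)}{10}.$$

The case $f=f'=g$ is the second part of Eq. 11. The case $f=f'$ also gives

$$\omega(f)\le\frac\nu{20}\big(\|h\|_n^2+2\omega(f)\big)+\frac{p(f)}{10},$$

and hence $4\omega(f)\le\ell(f)$.

Finally, $\|f_w-V\|^2$ is the mean of $\langle h,h'\rangle$ over independent $f,f'\sim w$. Its values in the three norms therefore differ by at most $4\mathbb E_w\omega(f)\le\ell(w)$. This is the first part of Eq. 11. ∎

*Proof of Theorem 2.* We work on the events of Lemma 4 and fix $g\in\mathcal F$.

**Step 1: the recursion.** For $j\ge1$, let $U_j$ be the value of $U$ at the mixture that defines $V_j$, and let $U_0=B^2$. Write

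$$\widehat{\mathcal T}V_j=V+b+\xi,\qquad b=\widehat{\mathcal T}V_j-\widehat{\mathcal T}V .$$

In the Markov design, $\|b\|_n^2\le\gamma^2\|V_j-V\|_n^2\le\gamma^2U_j$. In the independent design, Eq. 11 (or Eq. 9 when $j=0$) gives $\|b\|_n^2\le\gamma^2\|V_j-V\|_{n'}^2\le\gamma^2U_j$.

Lemma 3 is deterministic, so it applies although $b$ depends on the data. It yields

$$U_{j+1}\le qU_j+(1+8\nu)\|g-V\|_n^2+2p(g).$$

By Eq. 8 and the choice of $J$,

$$U_J\le\frac{B^2}n+\frac{(1+\varepsilon/2)\|g-V\|_n^2+\frac52p(g)}{1-\gamma^2}.$$

**Step 2: the final norm.** We have $B^2/n\le p(g)/5$. In the independent design we also apply both parts of Eq. 11, with $(1+\varepsilon/2)(1+\nu/10)\le1+\varepsilon$. In either design we obtain

$$\|V_J-V\|^2\le\frac{(1+\varepsilon)\|g-V\|^2+3p(g)}{1-\gamma^2},$$

which is Eq. 10.

For $\tilde v$, apply Lemma 3 to $w^*$ with $y=\widehat{\mathcal T}\tilde v$. The recursion of Step 1 then holds with $U(w^*)$ on both sides, and the same bound follows. ∎

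### 4.3. Sparsity Oracle Inequality

Let $\phi_1,\dots,\phi_d$ be any features bounded by $L$, and let $f_\alpha=\sum_i\alpha_i\phi_i$. Let $\mathcal F$ consist of the functions $f_\alpha$ with $\|\alpha\|_\infty\le A$, truncated to $[-B/2,B/2]$. Define

$$c(f)=(\|f\|_0+1)\,\Gamma,\qquad\Gamma=\log\big(2d(1+2ALdn/B)\big),$$

where $\|f\|_0$ is the least number of nonzero coefficients that represent $f$. In this subsection $\varepsilon=1$, and $C$ denotes universal constants.

**Corollary 1.** *Suppose $|V|\le B/2$ and $|\xi_t|\le B$. In either design, with the algorithm and norm of Theorem 2, with probability at least $1-\delta$,*

$$\|V_J-V\|^2\le\inf_{\|\alpha\|_\infty\le A}\left\{\frac{2\|f_\alpha-V\|^2}{1-\gamma^2}+\frac{CB^2\big((\|\alpha\|_0+1)\Gamma+\log(8/\delta)\big)}{(1-\gamma)^2n}\right\}.$$

**Remark 1. (Amplified TD vs. Lasso-TD)** In squared form, the sparsity bound of Ghavamzadeh et al. (2011) has an approximation factor of order $(1-\gamma)^{-2}$. Its estimation term is divided by the squared compatibility constant, which may be zero. Corollary 1 has a factor of order $(1-\gamma)^{-1}$ and holds for every Gram matrix. The price is a larger logarithm and calls to a best-subset solver. A computational price is expected already in regression (Zhang et al., 2014).

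The estimate $V_J$ is a mixture. One more call turns it into a single member of $\mathcal F$. Under mixing, this also gives a bound over the whole state space from one trajectory. The next statement holds for any class and complexity.

**Corollary 2.** *In the Markov design of Theorem 2, suppose that the chain is stationary with law $\mu$ and has pseudo-spectral gap $1/\tau$, with $n\ge\tau$. Let $H=1/(1-\gamma)$ and $p'(f)=B^2H(H+\tau)\bar c(f)/n$. Let $\hat f$ minimize $\|V_J-f\|_n^2+p'(f)$ over $\mathcal F$. With probability at least $1-\delta$,*

$$\|\hat f-V\|_\mu^2+p'(\hat f)\le C\inf_{g\in\mathcal F}\big\{H\|g-V\|_\mu^2+p'(g)\big\}.$$

**Remark 2. (Sparsity of the solution)** In the sparse class, suppose $V\in\mathcal F$ has $s$ nonzero coefficients. The term $p'(\hat f)$ then shows that $\hat f$ has at most $C(s+\log(8/\delta))$ nonzero coefficients.

*Proof of Corollary 1.* For each $f$ with $\|f\|_0=k$, fix a representation with $k$ nonzero coefficients. Group these functions by their support and by the cube of side $B/(Ldn)$ that contains their coefficients. There are at most $(e^\Gamma/2)^k$ groups, each of diameter at most $B/n$ in the supremum norm.

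Choosing one function per group gives a set $\mathcal F_0$ with $\sum_{\mathcal F_0}e^{-c}\le e^{-\Gamma}\sum_{k\ge0}2^{-k}\le1$. So $c$ is a complexity. Apply Theorem 2, and note that truncation does not increase the distance to $V$. ∎

*Proof of Corollary 2.* We use the Bernstein inequality of Paulin (2015). For such a chain, if $Y$ has variance $v$ under $\mu$ and $|Y-\mathbb E_\mu Y|\le M$, then

$$\mathbb P\Big(\Big|\sum_tY(X_t)-n\mathbb E_\mu Y\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{\tau\,(8(n+\tau)v+20Mx)}\Big).$$

Take $Y=(f-V)^2$, for which $M=B^2$ and $v\le B^2\|f-V\|_\mu^2$. Take a union bound over $\mathcal F_0$ and pass to $\mathcal F$ as in Lemma 4. With probability at least $1-\delta/4$, every $f\in\mathcal F$ satisfies

$$\big|\|f-V\|_n^2-\|f-V\|_\mu^2\big|\le\tfrac12\|f-V\|_\mu^2+C\tau B^2\bar c(f)/n .\tag{12}$$

In the Markov design, the event used for Theorem 2 fails with probability at most $\delta/4$. On that event, the definition of $\hat f$ and the triangle inequality give

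$$\|\hat f-V\|_n^2+p'(\hat f)\le6\|V_J-V\|_n^2+4\|g-V\|_n^2+2p'(g)\le C\big(H\|g-V\|_n^2+p'(g)\big).$$

It remains to apply Eq. 12 to $\hat f$ and to $g$. ∎

### 4.4. Lower Bounds

**Theorem 3.** *Consider policy evaluation in the independent design, with any $\gamma\in(0,1)$ and with random rewards allowed.*

*(a) There is a class $\mathcal F$ of two functions with the following property. Suppose that, in every problem obeying Eq. 9 with $B=2/\gamma$, an estimator satisfies*

$$\|\widehat V-V\|_\mu^2\le\beta\min_{g\in\mathcal F}\|g-V\|_\mu^2+\zeta_n$$

*with probability at least $2/3$, where $\zeta_n\to0$ does not depend on the problem. Then $\beta\ge1/(1-\gamma^2)$.*

*(b) For $m\ge1$ and $n\ge m/(1-\gamma)^2$, there is a class of $2^m$ functions such that every estimator has*

$$\mathbb E\|\widehat V-V\|_\mu^2\ge\frac{m}{32(1-\gamma)^2n}$$

*in some problem with $V\in\mathcal F$ and $B=2$.*

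**Remark 1.** Mou et al. (2020) showed that the linear approximation factor is optimal up to universal constants (see also Amortila et al., 2023). Part (a) uses their idea of hiding structure among states that are never revisited, and identifies the exact constant.

**Remark 2.** Part (b) is a standard testing argument; Duan et al. (2021) give related bounds for kernel classes. Its reward noise is of order $B$. We do not claim that the horizon dependence of Eq. 10 is optimal when rewards are bounded by $(1-\gamma)B$.

*Proof of Theorem 3(a).* Let $\mu$ be uniform on $\mathcal X=\{-1,1\}\times[0,1)$. Let $\sigma(x)$ be the first coordinate of $x$, let $\mathcal F=\{0,-\sigma\}$, and let $\theta=(1+\gamma)/2$.

**Step 1: a problem with $V=0$.** At $x$, draw a sign $s$ that equals $\sigma(x)$ with probability $\theta$, and pay $R=\sigma(x)-s/\gamma$. Independently, the next state keeps the first coordinate with probability $\theta$ and has a uniform second coordinate. Then $\mu$ is stationary and the mean reward is zero, so $V=0\in\mathcal F$.

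**Step 2: problems with a hidden sign.** Split each copy of $[0,1)$ into $N$ equal cells. In each cell, viewed as a circle, choose independently a uniformly placed arc of relative length $\theta$. Set $s(x)=\sigma(x)$ on the arcs and $s(x)=-\sigma(x)$ elsewhere. Each value of $s$ has $\mu$-measure $1/2$, and $\mathbb E_\mu[\sigma s]=\gamma$.

At $x$, pay $R=\sigma(x)-s(x)/\gamma$ and move to a uniform point of $\{x':s(x')=\sigma(x)\}$. Again $\mu$ is stationary. The function $V=-s/\gamma$ solves the Bellman equation, and

$$\|V\|_\mu^2=\frac1{\gamma^2},\qquad\|-\sigma-V\|_\mu^2=\frac{1-\gamma^2}{\gamma^2}.$$

The problems of both steps satisfy Eq. 9 with $B=2/\gamma$.

**Step 3: indistinguishability.** A transition is equivalent to a triple $(x,s,x')$. In Step 2, its density with respect to $\mu\otimes\text{counting}\otimes\mu$ is

$$2\cdot\mathbb 1\{s(x)=s\}\,\mathbb 1\{s(x')=\sigma(x)\}.$$

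Suppose the $2n$ observed states lie in distinct cells. Their hidden signs are then independent, and each equals the first coordinate with probability $\theta$. The likelihood averaged over the arcs thus equals the likelihood of Step 1. So the two laws are within total variation distance $2n^2/N$, which is below $1/3$ for large $N$.

By Step 1, the event $\|\widehat V\|_\mu^2\le\zeta_n$ therefore has probability above $1/3$ for some choice of arcs. In that problem it intersects the event on which the assumed bound holds. The triangle inequality gives

$$\frac1\gamma\le\sqrt{\zeta_n}+\sqrt{\beta\,\frac{1-\gamma^2}{\gamma^2}+\zeta_n}.$$

Letting $n\to\infty$ proves the claim. ∎

*Proof of Theorem 3(b).* Take $m$ absorbing states with $\mu$ uniform. Let $t=\sqrt{m/(8n)}$, $a=t/(1-\gamma)\le1$, and $\mathcal F=\{-a,a\}^m$. For $V\in\mathcal F$, let the reward at $x$ be $\pm1$ with mean $(1-\gamma)V(x)$.

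If two problems differ in one coordinate, the Kullback–Leibler divergence between their data is

$$\frac nm\,t\log\frac{1+t}{1-t}\le\frac{4nt^2}m=\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\mathcal F$, any estimator thus misses the sign of each coordinate with probability at least $1/4$. Its risk is at least $a^2/4$. ∎

## 5. Conclusions

For on-policy evaluation and optimal stopping, the guarantees of projected fixed-point methods do not require a convex class or a convex penalty. Amplifying the temporal differences and averaging the fits gives a unique fixed point on every trajectory and reduces estimation to least-squares calls. For bounded classes and noise, it yields a fast-rate oracle inequality without Bellman completeness. For independent transitions its approximation factor is within $1+\varepsilon$ of the best possible. The method still needs regression calls that compete with a good approximation of $V$, which local optimization may fail to deliver.

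Three questions remain open. 1) What is the smallest number of regression calls, as a function of $1/(1-\gamma)$? 2) Can the two loops be merged into a single stochastic update with the same guarantee? 3) Is there a similar reduction for Bellman operators that contract only in a non-Hilbert norm, as in general control problems?
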